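# On the Complexity of Finding an Equilibrium Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play can run for exponentially many rounds without using any action that occurs in a Nash equilibrium. We ask how close to an exact equilibrium *any* efficient procedure can get in general $n\times n$ two-player games. We measure closeness by fidelity, which is $1$ for equal strategies and $0$ for strategies with disjoint supports. For every fixed $\epsilon>0$, reaching fidelity $n^{-1/2+\epsilon}$ is PPAD-hard, and hence so is reaching total variation distance $1-n^{-1/4+\epsilon}$. Reaching fidelity $n^{-1/2}$ reduces to naming a single equilibrium action, which we show to be equivalent to computing logarithmically many bits about a solution of a PPAD problem. This task is at least as hard as solving PPAD instances with a unique solution. However, we construct an oracle relative to which such bits can be computed in polynomial time for every total NP search problem, while PPAD remains hard. PPAD-hardness at the exponent $1/2$, or for a single equilibrium action, would therefore require an argument that does not relativize.

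## 1 Introduction

Nash equilibrium is often defended as the outcome of a process of learning or deliberation. Such a defense does not need the players to reach an equilibrium exactly. It does need their behavior, after a reasonable amount of time, to have something in common with one. About the least one can ask is that they use an *equilibrium action*, i.e., an action that has positive probability in some equilibrium.

Brandt, Fischer, and Harrenstein [4] showed that fictitious play (FP) [5] fails this test. It may avoid all equilibrium actions for exponentially many rounds, and thus stay far from equilibrium however distance is measured. Their games are easy to solve by other means, so the failure is one of FP. For general games the question arises whether any efficient procedure does better. The PPAD-hardness of computing an equilibrium [7, 9] does not answer it. That result leaves room for an algorithm that always gets one percent of the probability mass right, or always names one equilibrium action.

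In this paper, we show that the first of these tasks is as hard as computing an exact equilibrium, even if the fraction tends to zero at a polynomial rate. In terms of fidelity, hardness for general $n\times n$ games extends down to $n^{-1/2+\epsilon}$. The second task behaves differently. Naming an equilibrium action suffices to reach fidelity $n^{-1/2}$ and to solve every PPAD instance with a unique solution. But its PPAD-hardness is equivalent to a statement about circuits that we prove false relative to an oracle. The obstacle is the multiplicity of solutions: each short answer may describe a different one, so the answers cannot be assembled. Table 1 summarizes the results.

| Goal in general $n\times n$ games | Complexity |
|---|---|
| fidelity $1/n$ | achieved by the uniform strategy |
| fidelity $n^{-1+\epsilon}$ | hard for PPAD instances with a unique solution (Theorem 3) |
| fidelity $n^{-1/2}$, or one equilibrium action | PPAD-hardness would not relativize (Theorems 2 and 4) |
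| fidelity $n^{-1/2+\epsilon}$ | PPAD-hard (Theorem 1) |

**Table 1.** The cost of approaching an exact equilibrium, for fixed $\epsilon>0$

## 2 Related Work

Further lower bounds for FP have been obtained for constant-sum games [1, 10] and potential games [19]. They concern a particular algorithm on tractable classes of games. Our results concern all efficient algorithms, and necessarily leave these classes.

Deciding whether a *given* action is an equilibrium action is NP-complete [8, 15]. This says little about finding one, since an equilibrium action always exists. Most work on approximation measures the incentive to deviate. Inverse polynomial error in this sense is PPAD-hard [7]. Constant error can be achieved in quasi-polynomial time [18], which is necessary for small constants under an exponential time hypothesis for PPAD [21]. These lower bounds carry over to *small* distances from an equilibrium, whereas we consider distances close to the maximum. The closest earlier result is due to Etessami and Yannakakis [11]. They showed that with three players, any nontrivial approximation of an equilibrium in the maximum norm is as hard as the square root sum problem. Their construction relies on nonlinear equations that do not arise with two players.

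The idea of encoding a witness so that a weak approximation reveals it comes from work on NP [12, 17], and our proof of Theorem 3 adapts an argument of Sivakumar [22]. The use of matching pennies to simulate many gates with two players is standard [7, 9].

Fenner et al. [13] studied the hypothesis Q that all total NP search problems can be solved in polynomial time, and the hypothesis Q′ that one bit of some solution can be found in polynomial time. Theorem 4 gives an oracle relative to which Q′ holds and Q fails. To our knowledge, no such oracle was known. We use the method of generic oracles [3, 14], the idea of Buhrman et al. [6] to confine the oracle to subsets of a random object, and the technique of asking all likely queries [2].

## 3 Preliminaries

A *game* $(P,Q)$ consists of two rational $n\times n$ matrices, which contain the payoffs of the row and the column player. A *strategy* is a probability distribution over a player's actions. A pair of strategies is a *Nash equilibrium* if each uses only best responses to the other, and its two components are then called *equilibrium strategies*. An *equilibrium action* is an action in the support of an equilibrium strategy.

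The *fidelity* of two strategies is
$$F(x,s)=\Big(\sum_i\sqrt{x_is_i}\Big)^2 .$$
Their total variation distance is $1-\sum_i\min(x_i,s_i)\ge 1-\sqrt{F(x,s)}$. By the Cauchy–Schwarz inequality, $F(x,s)$ is at most the probability that $x$ assigns to the support of $s$, and $F$ does not decrease when actions are merged into groups.

An instance of *End-of-Line* consists of two circuits $\mathrm{succ},\mathrm{pred}:\{0,1\}^\lambda\to\{0,1\}^\lambda$. They define a graph with an edge $(u,v)$ whenever $u\neq v$, $\mathrm{succ}(u)=v$, and $\mathrm{pred}(v)=u$. An *end* is a vertex with exactly one incident edge. One end is given, and every other end is a *solution*. PPAD is the class of total NP search problems that have a many-one reduction to End-of-Line [20].

In *End-of-Line Label*, we are also given an integer $\ell$ in unary and a circuit that assigns to each vertex a label in $\{0,\dots,\ell-1\}$. The task is to find the label of some solution.

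Algorithms are deterministic. Our reductions run in polynomial time, may make several calls, and must work whichever valid answers they receive. We use three published results.

**Fact 1** [20]. *From a game one can compute in polynomial time an End-of-Line instance, each solution of which can be converted in polynomial time into an exact equilibrium.*

**Fact 2** [7]. *From an End-of-Line instance one can compute in polynomial time a $k\times k$ game with payoffs in $[0,1]$, such that any strategy profile at which no player can gain more than $1/k$ can be converted in polynomial time into a solution.*

**Fact 3** [16]. *Let $q$ be prime and $1\le d<q$. Given $r$ distinct points of $\mathbb F_q^2$, one can list in time polynomial in $q$ all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dr}$ of the points.*

## 4 Results

We first construct games in which every equilibrium action carries information about a solution of End-of-Line. We then use these games to study approximation and equilibrium actions, and finally construct the oracle.

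### 4.1 Games Whose Equilibria Display a Solution

The first lemma is the usual lexicographic perturbation (cf. [23]).

**Lemma 1.** *From an End-of-Line instance one can compute in polynomial time a game, a rational $\theta>0$, and a Boolean circuit such that in every equilibrium all positive probabilities exceed $\theta$, and the circuit maps the pair of supports to a solution.*

*Proof.* Take the game of Fact 2, add $1$ to all payoffs, and multiply by a common denominator $\Delta$. This gives positive integer matrices $P$ and $Q$. Let $h=(k+1)!\,(2\Delta)^k$, $\delta=1/(8kh)$, and $b_i=1+\delta^i$. The new game is obtained by dividing row $i$ of $P$ and column $i$ of $Q$ by $b_i$. On the original scale payoffs change by at most $2\delta$, so Fact 2 applies to every equilibrium of the new game.

We claim that no point of the polytope $\{y\ge0: Py\le b\}$ makes more than $k$ inequalities tight. Otherwise some vertex does. If $J$ is its support, there is a set $I$ of $|J|+1$ tight rows such that $P_{IJ}$ has rank $|J|$. Hence
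$$0=\det(P_{IJ}\mid b_I)=\sum_{i\in I}c_i(1+\delta^i)$$
for integers $c_i$ that are not all zero. The right-hand side is a nonzero integer polynomial in $\delta$ with coefficients bounded by $h$. Such a polynomial has no positive root below $1/(1+h)$, a contradiction. The same holds for $Q^{\mathsf T}$.

After scaling, an equilibrium gives one point in each of the two polytopes. For each of the $2k$ actions, either its probability is zero or its payoff inequality is tight. By the claim, exactly one of the two holds, and both points are vertices. The equilibrium can thus be computed from its supports by solving linear systems, and Cramer's rule provides $\theta$. Composing this computation with the conversion of Fact 2 gives the circuit. □

We next describe how to *extend* a game $(P,Q)$ by $K$ *registers* with values in a finite set $V$. Each player chooses a triple of an old action, a register, and a value. If the row player chooses $(a,p,v)$ and the column player $(a',p',v')$, they receive
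$$P_{aa'}+\Lambda\,[p=p']+\beta(p,v;a',p',v')\qquad\text{and}\qquad Q_{aa'}-\Lambda\,[p=p']+\beta'(p',v';a,p,v).$$
The *bonuses* $\beta$ and $\beta'$ are arbitrary functions, bounded in absolute value by some $W>0$. For an *accuracy* $\eta\in(0,1)$ we set $\Lambda=2WK/\eta$.

**Lemma 2.** *In every equilibrium of the extended game,*

1. *the distributions of old actions form an equilibrium of $(P,Q)$,*
2. *a player uses a value with a register only if it maximizes the expected bonus for that register, and*
3. *each player chooses each register with probability between $(1-\eta)/K$ and $(1+\eta)/K$.*

*Proof.* A player's own old action affects only the first term of the payoff, and the player's own value affects only the last. This proves the first two statements.

Let $\sigma$ and $\tau$ be the distributions of registers of the row and the column player, and let $\gamma=2W/\Lambda=\eta/K$. If $\sigma_p>0$, then $\tau_p\ge\max\tau-\gamma>0$. If $\tau_p>0$, then $\sigma_p\le\min\sigma+\gamma$. It follows that $\max\sigma-\min\sigma\le\gamma$. Thus $\sigma$ has full support, and the first implication gives $\max\tau-\min\tau\le\gamma$. □

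**Lemma 3.** *From an End-of-Line instance and a circuit $\varphi$ that maps vertices to $\{0,1\}^d$, one can compute in polynomial time a polynomially bounded number $k$ with the following property. Let $(c_{pl})$ be a nonnegative integer $K\times d$ matrix whose row sums are less than $L$. Then one can construct, in time polynomial in the input, $K$, and $L$, a game in which both players have the $kKL$ actions*
$$(a,p,v)\in\{1,\dots,k\}\times\{1,\dots,K\}\times\{0,\dots,L-1\}.$$
*For every equilibrium of this game there is a solution $z$ such that both players choose each $p$ with probability at most $2/K$, and use only actions with $v=\sum_l c_{pl}\varphi_l(z)$.*

*Proof.* Compose the circuit of Lemma 1 with $\varphi$, and write the result with NAND gates. Its input nodes indicate which actions are in the supports. Let $K_0$ be the total number of nodes. Extend the game of Lemma 1 by one register per node, with values in $\{0,1\}$ and accuracy $\eta=1/(8L)$. Let $k$ be the resulting number of actions, which does not depend on $\eta$.

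For a node $g$, let $\xi_g$ equal $K_0$ if the opponent chooses register $g$ with value $1$, and $0$ otherwise. The bonus for value $0$ is always $0$. The bonus for value $1$ in register $g$ is

- $[\text{the opponent's old action is } j]-\theta$, if $g$ is the input node for the opponent's action $j$,
- $\xi_g-1/2$, if $g$ is the input node for one of the player's own actions, and
- $3/2-\xi_{g_1}-\xi_{g_2}$, if $g$ is the NAND of $g_1$ and $g_2$.

Fix an equilibrium and evaluate the circuit on the supports of the old actions. By Lemmas 1 and 2, the output is $\varphi(z)$ for a solution $z$. If the opponent uses only the correct value in register $g$, then the expectation of $\xi_g$ is within $\eta$ of that value. By the choice of $\theta$, a player uses only the correct value at nodes of the first kind. Hence the same holds at nodes of the second kind, and then at all gates by induction.

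Now extend this game once more, by $K$ registers with values in $\{0,\dots,L-1\}$ and accuracy $1/2$. Writing $\xi_l$ for the variable of the $l$th output node, give both players the bonus
$$2v\sum_l c_{pl}\,\xi_l-v^2 .$$
In equilibrium its expectation is $\hat y^2-(v-\hat y)^2$, where $\hat y$ is within $L\eta<1/2$ of the integer $\sum_l c_{pl}\varphi_l(z)$. This integer is the unique best value, and Lemma 2 completes the proof. □

### 4.2 Strategies That Resemble an Equilibrium

Our first theorem shows that a faint resemblance to an equilibrium is as hard to achieve as an equilibrium.

**Theorem 1.** *Fix $0<\epsilon\le1/2$. Given an $n\times n$ game, it is PPAD-hard to find a strategy of either player that has fidelity at least $n^{-1/2+\epsilon}$ with some equilibrium strategy of that player. This holds even if polynomially many strategies may be returned, only one of which has to qualify.*

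*Proof.* Consider an End-of-Line instance with vertices in $\{0,1\}^d$. Let $\varphi$ be the identity and $k$ the number from Lemma 3. Choose a prime $q>d$ with
$$q^{2\epsilon}>2d\sqrt{kd}\,(1+\ln q)^2. \tag{1}$$
Since $\epsilon$ is fixed, $q$ can be taken polynomially bounded. Associate with each vertex $z$ the polynomial $f_z(X)=\sum_{l=1}^d z_lX^{l}$ over $\mathbb F_q$. Apply Lemma 3 with one register for each $p\in\mathbb F_q$, with $c_{pl}=p^l\bmod q$, and with $L=dq$. The game has $n=kdq^2$ actions per player.

Let $x$ be a strategy and $s$ an equilibrium strategy of the same player. Merge actions according to the point $(p,v\bmod q)\in\mathbb F_q^2$, and call the resulting distributions $\bar x$ and $\bar s$. For some solution $z$, the distribution $\bar s$ is supported on the graph of $f_z$ and gives each point probability at most $2/q$. Therefore
$$\sqrt{F(x,s)}\le\sqrt{2/q}\,\sum_{p}\sqrt{\bar x(p,f_z(p))}. \tag{2}$$

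To recover a solution from $x$, sort the $q^2$ points by decreasing $\bar x$ and apply Fact 3 to every initial segment. Check for each listed polynomial whether its coefficients form a solution.

Suppose that $f_z$ is never listed, and let $r_j$ be the rank of the $j$th point of its graph in the sorted order. Then $j\le\sqrt{dr_j}$, so this point has probability at most $1/r_j\le d/j^2$. By (2) and (1),
$$F(x,s)\le\frac{2d\,(1+\ln q)^2}{q}<\frac{q^{2\epsilon}}{q\sqrt{kd}}\le n^{-1/2+\epsilon}.$$
Every qualifying strategy thus yields a solution. If several strategies are returned, we decode each of them. □

In particular, it is PPAD-hard to come within total variation distance $1-n^{-1/4+\epsilon}$ of an equilibrium strategy. Unless PPAD can be solved in polynomial time, no learning rule with polynomial time per round can guarantee this for either player's empirical frequencies in even one of polynomially many rounds.

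### 4.3 Single Equilibrium Actions

At fidelity $n^{-1/2}$, a valid answer no longer needs to contain more than $O(\log n)$ bits. The next theorem identifies the complexity of obtaining that many bits.

**Theorem 2.** *Finding an equilibrium action of a two-player game is polynomial-time equivalent to End-of-Line Label. Finding strategies for both players that have fidelity at least $n^{-1/2}$ with the two strategies of some equilibrium reduces to either problem.*

*Proof.* Given a game, take the instance of Fact 1 and label each solution with the first row in the support of the corresponding equilibrium. The label of any solution is an equilibrium action.

Conversely, consider an instance of End-of-Line Label, and assume that $\ell\ge2$. Let $\varphi$ compute the $d=\lceil\log_2\ell\rceil$ binary digits of the label. Apply Lemma 3 with $K=1$, $c_{1l}=2^{l-1}$, and $L=2^d\le2\ell$. The value $v$ in any equilibrium action of either player is the label of a solution.

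For the last statement, consider a strategy $s$. If $s_i\ge n^{-1/2}$ for some $i$, then the pure strategy $i$ has fidelity at least $n^{-1/2}$ with $s$. Otherwise $\sqrt{s_i}\ge n^{1/4}s_i$ for all $i$, and the uniform strategy has fidelity at least $n^{-1/2}$. It therefore suffices to label each solution of the instance of Fact 1 with one of $n+1$ choices for each player. □

When the solution is unique, different labels describe the same object and can be combined. Even a small advantage over guessing is then hard to obtain.

**Theorem 3.** *Fix $0<\epsilon\le 1$. Suppose that a polynomial-time algorithm returns, for every $n\times n$ game, a strategy for each player such that at least one of the two puts probability at least $n^{-1+\epsilon}$ on equilibrium actions. Then every problem in PPAD can be solved in polynomial time on the instances that have exactly one solution.*

*Proof.* Let $y\in\{0,1\}^d$ be the unique solution, padded to a known length. Reduce the instance to End-of-Line, so that every solution there can be converted into $y$. Let $q>d$ be a prime, and define $f_y$ as in the proof of Theorem 1.

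For each $p\in\mathbb F_q$, label a vertex by converting it and evaluating the resulting polynomial at $p$. The construction in the proof of Theorem 2 gives a game in which every equilibrium action has value $f_y(p)$. It has $n\le2kq$ actions, where $k$ is polynomial in the size of the instance and in $\log q$.

Run the algorithm on this game. Keep each point $(p,v)$ with $v<q$ for which one of the two strategies gives the value $v$ probability at least $n^{-1+\epsilon}$. Over all $p$ we keep $r\le 2q(2kq)^{1-\epsilon}\le4kq^{2-\epsilon}$ points, among them all $q$ points of the graph of $f_y$. A polynomially bounded $q$ satisfies $q^\epsilon>4dk$, and hence $q>\sqrt{dr}$. Fact 3 then lists $f_y$, and we recognize $y$ by checking the candidates. □

The conclusion would give polynomial-time algorithms for simple stochastic games [11] and for linear complementarity problems with P-matrices [20]. The hypothesis is met by any polynomial-time algorithm that reaches fidelity $n^{-1+\epsilon}$. It is also met by any efficient learning rule that always plays an equilibrium action within its first $n^{1-\epsilon}$ rounds. The exponent is tight, since trying all actions takes $n$ rounds.

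### 4.4 Labels Do Not Yield Solutions Relative to an Oracle

By Theorem 2, finding an equilibrium action is PPAD-hard if and only if End-of-Line reduces to End-of-Line Label. Such a reduction would also follow if Theorem 1 held with $\epsilon=0$. Both circuit problems make sense with oracle gates, and we show that no reduction works for all oracles.

Call a nondeterministic polynomial-time oracle machine a *labeling machine* if each accepting computation writes a positive integer in unary. It is *total* if it has an accepting computation on every input.

**Theorem 4.** *There is an oracle relative to which both of the following hold.*

1. *For every total labeling machine, some polynomial-time algorithm computes on each input one of the integers the machine can write. In particular, End-of-Line Label can be solved in polynomial time.*
2. *End-of-Line cannot be solved in polynomial time.*

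The oracle will hide many long paths in a much larger set of isolated vertices. Ends are hard to find, but they are so numerous that the most likely label is almost certain to occur. The difficulty is that this must work for *every* input, including inputs that name vertices on the paths.

Let $\lambda$ be a large multiple of $10$, $M=2^{\lambda/10}$, and $N=M^{10}$. In this section a *graph* has vertex set $\{0,1\}^\lambda$, and its edges form disjoint directed paths. A *query* to a vertex returns its incident edges. Distances ignore the directions of edges.

Assign distinct vertices uniformly at random to the $M^2$ *positions* $(i,j)$ with $1\le i,j\le M$. The $i$th *line* is the path through the vertices at $(i,1),\dots,(i,M)$, and $R$ is the union of the numbered lines. Let $\mathcal G(R,m)$ be the set of graphs that arise from $R$ by deleting edges while keeping some $m$ consecutively numbered lines intact.

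**Lemma 4.** *An algorithm that is given the vertex at $(1,1)$ and makes at most $M-2$ queries to $R$ finds another end with probability at most $2M^{-7}$.*

*Proof.* Count the output as a further query, and disclose the vertices at $(1,1),\dots,(1,i)$ before the $i$th query. No other end is disclosed, so a successful algorithm must query an undisclosed vertex on a line. Until it does, its queries are functions of the disclosed vertices. Each of them hits such a vertex with probability at most $M^2/(N-M)$, and there are fewer than $M$ queries. □

A *certificate of width $w$* consists of at most $w$ vertices, a prescribed answer to the query at each of them, and a label in $\{1,\dots,w\}$. A graph *satisfies* the certificate if it gives these answers. A *test* is an ordered list of certificates, and it *accepts* the graphs that satisfy at least one of them.

**Lemma 5.** *Let $\lambda$ be sufficiently large, $w\ge\lambda$, and $w^4\le m\le M/w^4$. For every test of width $w$ there is a procedure that makes $O(w^8)$ queries, does not depend on $R$, and has the following property with probability at least $1-2^{-3w}$ over $R$. If the test accepts all graphs in $\mathcal G(R,m)$, then on every $G\in\mathcal G(R,w^4m)$ the procedure returns the label of a certificate of the test that $G$ satisfies.*

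*Proof.* Let $D=2w+2$. The procedure maintains a set $U$ of non-isolated vertices, initially empty, and runs for at most $4w$ rounds.

In each round it first explores the set $U^+$ of vertices within distance $D$ of $U$. Let $H$ be the subgraph of $G$ induced by $U^+$. The *frontier* $\Phi$ is the set of ends of $H$ at distance exactly $D$ from $U$. Every vertex in $U^+\setminus\Phi$ has the same incident edges in $H$ as in $G$.

The procedure then considers a hypothetical union $B$ of $m$ disjoint paths with $M$ vertices each, drawn uniformly from outside $U^+$. The *outcome* of $B$ and a set $C(B)$ are defined as follows.

- If $H\cup B$ satisfies a certificate that avoids $\Phi$, take the first one. The outcome is its label, and $C(B)$ is its set of vertices.
- If $H\cup B$ satisfies no certificate, the outcome is $0$ and $C(B)=\emptyset$.
- Otherwise the outcome is $*$ and $C(B)=\emptyset$.

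The round is *blocked* if the outcome $*$ has probability greater than $1/4$. A vertex outside $U^+$ is *heavy* if it lies in $C(B)$ with probability at least $w^{-6}$. There are at most $w^7$ heavy vertices. Both notions depend only on $H$ and $\Phi$.

If the round is blocked, the procedure continues with $U:=U^+$. Otherwise it queries all heavy vertices. If one of them is not isolated, it takes the first such vertex $v$ and continues with $U:=U^+\cup\{v\}$. If all are isolated, it returns the most likely outcome $b\in\{0,\dots,w\}$. This outcome has probability at least $3/(4w+4)\ge1/(2w)$.

Each component of $H$ contains one of the added vertices $v$. Thus $H$ has at most $4w$ components, $|\Phi|\le8w$, and $|U^+|=O(w^3)$. The bound on the number of queries follows.

To treat all subgraphs $G$ of $R$ at once, we record the completed rounds of a run in a *script*. For a blocked round, the script says only that it was blocked. For any other round, it gives the position of $v$ and the positions of the two ends of the path of $G$ through $v$. There are at most $M^4$ entries of the second kind.

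A script $\sigma$ determines the positions occupied by $U$, $H$, and $\Phi$ in each of the rounds $1,\dots,|\sigma|+1$. Reading off the vertices at these positions defines these objects for every $R$. Say that $R$ *fits* $\sigma$ if each round recorded as blocked is blocked, and each position recorded for a vertex $v$ holds a vertex that is heavy in its round. This event depends only on the vertices at the positions of $U$ in round $|\sigma|+1$. If a run on a subgraph of $R$ has script $\sigma$, then $R$ fits $\sigma$.

*Claim 1. Fix a script of length less than $4w$, and condition on the vertices at the positions of $U$ in the next round. This round is blocked with probability at most $1/4$.*

Draw the remaining vertices of $U^+$ together with those of $B$. Consider the ends in $\Phi$ and the $2m$ ends of $B$. The stretches formed by the first $D$ vertices from each of these ends are pairwise disjoint and avoid $U$. For $1\le g<D$, call the first $g$ vertices of a stretch its *$g$-tail*. Let $J_g$ consist of the $g$th and $(g+1)$st vertices of all stretches.

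A vertex lies in at most two of the $2w+1$ sets $J_g$, so every certificate avoids one of them. Let $C_g$ be the first certificate that $H\cup B$ satisfies and that avoids $J_g$, if there is one. If the outcome is $*$, then some $C_g$ exists and contains a frontier vertex.

Fix $g$ and a frontier position. By symmetry we may assume that it is the last position of its path in $H$. Permute its $g$-tail and the $g$-tails at the last vertices of the $m$ paths of $B$. This preserves the distribution, the set $J_g$, and the incident edges of every vertex outside $J_g$. It therefore preserves $C_g$. At most $w$ of the $m+1$ permuted ends lie in $C_g$, so the one at the frontier position does with probability at most $w/(m+1)$.

The outcome $*$ thus has probability at most $(2w+1)\cdot 8w\cdot w/(m+1)\le1/16$. Claim 1 follows from Markov's inequality.

*Claim 2. For $r\le4w$, we have $\sum_{|\sigma|=r}\Pr[R\text{ fits }\sigma]\le2^{-r}$.*

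Suppose that $R$ fits a script of length $r-1$. By Claim 1, it fits the extension by a blocked round with probability at most $1/4$. Given the vertices of $U^+$, a fixed position outside $U^+$ holds a heavy vertex with probability at most $w^7/(N-M^2)$. Since $w^7\le M$, all other extensions together contribute at most $M^5/(N-M^2)\le1/4$. Claim 2 follows by induction.

Let $Z(B)$ be the set of vertices of $C(B)$ that are not in $U^+$, not on $B$, and not heavy.

*Claim 3. Fix a script of length less than $4w$ and an interval of $w^4m$ lines. Condition on the vertices at the positions of $U^+$ in the next round, and suppose that this round is not blocked. With probability at least $1-2^{-6w}$, the interval contains $m$ consecutive lines whose union $B$ avoids $U^+$, has outcome $b$, and is such that no vertex of $Z(B)$ lies on a line of $R$.*

Cut the interval into $w^4$ blocks of $m$ lines. At most $4w$ of them meet $U^+$, so we can fix blocks $B_1,\dots,B_{w^3}$ that do not. Expose them in order. Call $B_i$ *good* if it has outcome $b$ and $Z(B_i)$ is disjoint from all earlier sets $Z(B_{i'})$. These earlier sets contain at most $w^4$ vertices, none of them heavy.

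Given the earlier blocks, $B_i$ is distributed as $B$ conditioned on avoiding at most $M^2$ vertices. This condition fails with probability at most $M^4/(N-M^2)$. Hence $B_i$ is good with conditional probability at least
$$\frac1{2w}-w^4\cdot w^{-6}-\frac{M^4}{N-M^2}\ \ge\ \frac1{4w}.$$
By the Chernoff bound, at least $w^2/8$ blocks are good, except with probability $e^{-w^2/32}$.

Suppose that this many blocks are good, and that for each good block $B_i$ some position holds a vertex of $Z(B_i)$. Choose one such position per good block. The chosen positions are distinct, and each lies outside $U^+$ and outside its own block. Join two good blocks if the position chosen for one lies in the other. There are no more such pairs than good blocks, so by Turán's theorem some $r=\lceil w^2/24\rceil$ good blocks are pairwise not joined.

We thus have $r$ blocks and $r$ distinct positions outside these blocks and outside $U^+$, each holding a vertex from the set $Z$ of its block. For a fixed choice of blocks and positions, exposing the blocks first shows that this has probability at most $(w/(N-M^2))^r$. There are at most $(w^3M^2)^r$ choices, so the total probability is at most $2^{-r}$. As $e^{-w^2/32}+2^{-r}\le2^{-6w}$ for large $w$, Claim 3 follows.

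We now combine the claims. By Claim 2, $R$ fits a script of length $4w$ with probability at most $2^{-4w}$. There are at most $M$ intervals, and the expected number of scripts that $R$ fits is at most $2$. The event of Claim 3 therefore fails for some interval and some script that $R$ fits with probability at most $2M\cdot2^{-6w}$. The two bounds add up to less than $2^{-3w}$.

Assume that neither failure occurs and that the test accepts all of $\mathcal G(R,m)$. Let $G\in\mathcal G(R,w^4m)$. The procedure returns some $b$, and Claim 3 provides a block $B$ among the intact lines of $G$. Since $H\cup B\in\mathcal G(R,m)$, we have $b\ne0$. So $H\cup B$ satisfies a certificate with label $b$ and vertex set $C(B)$.

The graphs $G$ and $H\cup B$ agree at all vertices of $U^+\setminus\Phi$ and of $B$. Every other vertex of $C(B)$ is heavy or lies in $Z(B)$, and is isolated in both graphs. Hence $G$ satisfies the certificate. □

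*Proof of Theorem 4.* Let $\lambda_1$ be a large multiple of $10$ and $\lambda_{j+1}=10\cdot2^{N_j^2}$, where $M_j$ and $N_j$ are the parameters belonging to $\lambda_j$. The oracle consists of an EXPSPACE-complete set $E$ and one graph $G_j$ on $\{0,1\}^{\lambda_j}$ for each *level* $j$. The answer at a vertex is read bit by bit, using oracle queries that contain the vertex. There are at most $\lambda_j$ possible sequences $(G_1,\dots,G_{j-1})$, and these graphs can be read completely in time polynomial in $\lambda_j$.

Enumerate the labeling machines $\mathcal N_1,\mathcal N_2,\dots$ and the deterministic oracle machines $\mathcal D_1,\mathcal D_2,\dots$, each with a polynomial time bound that is at least the input length. Let $m_{e,j}=\lceil M_j^{1-2^{-e}}\rceil$.

We begin by choosing a system of lines $R_j$ for every level. Consider $e\le j$, a choice of the lower levels, and an input on which the time bound $w$ of $\mathcal N_e$ satisfies
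$$\lambda_j\le w<\lambda_{j+1}\qquad\text{and}\qquad w^4m_{e,j}\le m_{e+1,j}. \tag{3}$$
The accepting computations of $\mathcal N_e$, over all possible graphs at level $j$, form a test of width $w$. Lemma 5 applies with $m=m_{e,j}$, because $\sqrt{M_j}\le m_{e,j}\le M_j/w^4$. There are at most $w^22^{w+1}$ such tests for each $w$. The conclusion of Lemma 5 thus holds for all of them with probability greater than $1/2$.

Let $I_j$ be the End-of-Line instance whose circuits look up successors and predecessors at level $j$, and whose given end is the vertex at position $(1,1)$ of $R_j$. Consider each $\mathcal D_e$ with $e\le j$ whose time bound on $I_j$ is at most $M_j-2$, together with each choice of the lower levels. By Lemma 4, all of them fail on $I_j$ when $G_j=R_j$, with probability at least $1-2\lambda_j^2M_j^{-7}>1/2$. Fix an $R_j$ with both properties.

We now build the oracle in stages, each of which fixes finitely many levels. Call a sequence of graphs *$e$-admissible* if it agrees with the levels fixed before stage $e$ and satisfies $G_j\in\mathcal G(R_j,m_{e,j})$ at all other levels. Stage $e$ has two steps.

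1. If $\mathcal N_e$ has no accepting computation on some input under some $e$-admissible sequence, fix all levels that it can reach on this input according to that sequence.
2. Set $G_j=R_j$ for one or more further levels, up to a level $j\ge e$ at which the time bound of $\mathcal D_e$ on $I_j$ is at most $M_j-2$.

Step 2 makes every $\mathcal D_e$ fail, which proves the second statement. Since $m_{e,j}$ is nondecreasing in $e$, the final sequence is $e$-admissible for every $e$.

For the first statement, suppose that $\mathcal N_e$ is total under the final oracle. Then step 1 did not apply at stage $e$, so $\mathcal N_e$ is total under every $e$-admissible sequence. Given an input with time bound $w$, let $j$ be the level with $\lambda_j\le w<\lambda_{j+1}$. Apart from finitely many inputs, this level exists and was fixed after stage $e$. The algorithm first reads all lower levels.

If (3) fails, then $2w^4>M_j^{2^{-e-1}}$. So $N_j$ is polynomial in $w$, and the algorithm reads all of $G_j$. It then knows every graph that $\mathcal N_e$ can query, and finds an accepting computation by exhaustive search.

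If (3) holds, the algorithm runs the procedure of Lemma 5 with $m=m_{e,j}$. Replacing $G_j$ by any graph in $\mathcal G(R_j,m)$ leaves the sequence $e$-admissible, so the test accepts all these graphs. Moreover, $G_j\in\mathcal G(R_j,m_{e+1,j})\subseteq\mathcal G(R_j,w^4m)$. The procedure therefore returns an integer that $\mathcal N_e$ can write.

In both cases there are polynomially many queries to the graphs. Each next query, and the final answer, can be computed from the input and the earlier answers in space $2^{\mathrm{poly}(w)}$, by enumerating certificates and hypothetical blocks and deciding $E$ on strings of length at most $w$. Since $E$ is EXPSPACE-complete, these computations take polynomial time with access to $E$. □

## 5 Conclusion

We have studied how much of an exact equilibrium can be found efficiently in general two-player games. Unless PPAD can be solved in polynomial time, every efficient procedure fails on some games to reach fidelity $n^{-1/2+\epsilon}$. Staying almost maximally far from equilibrium is then unavoidable in the worst case, for FP as for any other efficient learning rule.

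Fidelity $n^{-1/2}$ and single equilibrium actions require only a short description of a solution. These tasks are hard for PPAD instances with a unique solution, but showing them PPAD-hard would need a reduction between circuit problems that fails relative to an oracle. Theorem 4 does not show that they are easier than computing an equilibrium in the unrelativized world, and this remains open. It is also open where the boundary lies for total variation distance. Theorem 1 gives PPAD-hardness at distance $1-n^{-1/4+\epsilon}$, while the strategies in the proof of Theorem 2 achieve distance $1-n^{-1/2}$.
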